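# Self-Financing Cooperative Production under Arbitrary Correlation: A Tight Quarter for Two-Party Projects, and a Prior-Free Auction That Approaches It

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much surplus a self-financing production coalition can realize when private information is arbitrarily correlated. Participants have additive, multi-dimensional private valuations for projects, subject to any downward-closed feasibility constraint. Mechanisms must be Bayesian incentive compatible, interim individually rational and free of expected deficit. When each project involves two participants, we prove that one quarter of the first-best surplus is attainable under every finite prior, for any number of participants. The constant is tight, already with a single consumer. Independent two-sided markets always admit one half, so correlation halves the worst-case guarantee. For projects with $k$ participants we obtain a share of $15^{-k}$. We then remove the prior. For bounded valuations and any $\varepsilon>0$, one finite auction attains these shares up to an additive $\varepsilon$ in every equilibrium under every common prior. Its expected deficit is at most $\varepsilon$, and there is none when the first-best surplus is at least $\varepsilon$. The auction is not claimed to be computationally efficient.

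## 1 Introduction

Firms that train a model together, or pool computing power, create value that none of them could create alone. Such a coalition lasts only if its members join voluntarily and its coordinator does not lose money. Each member privately knows its costs and benefits, and one firm often both supplies and consumes.

Cong et al. (2020) reconcile these demands with full efficiency. They extract the consumers' surplus with the Crémer–McLean mechanism and pay producers with a VCG mechanism. Their guarantee needs a known prior that satisfies two rank-type conditions, decreasing cross marginal returns, and a separation of each firm's two roles.

In general, full efficiency is impossible (Myerson and Satterthwaite 1983), and the question becomes what share of the surplus survives. There are two obstacles. First, the known constant-share guarantees rely on independence, while surplus extraction relies on special correlation. A coalition may have neither. Second, the coordinator rarely knows the prior. It then cannot tell how much surplus it must sacrifice to balance its budget.

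We work with additive private valuations, downward-closed feasibility, interim participation and budget balance in expectation. Our contributions are as follows.

1. For two-party projects, a quarter of the first best is attainable under every finite prior and for any number of participants. For $k$-party projects, $15^{-k}$ is attainable (Theorem 2).
2. The quarter is tight, even with one consumer facing many producers (Theorem 3). Independence is therefore not the worst case.
3. For bounded valuations, any finite list of Lipschitz goals that can be met under each known prior can be met approximately by one finite auction, in all equilibria under all common priors (Theorem 4).
4. Consequently, a prior-free auction with arbitrarily small expected deficit approaches the optimal quarter, and the optimal half when there are only two participants (Corollary 1). No finite auction can do without the small deficit allowance (Proposition 3).

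## 2 Related Works

For independent priors, Deng et al. (2022) obtained the first constant share of the first best in bilateral trade. Liu et al. (2026) showed that the optimal share is $1/2$. Bei et al. (2026) extended this to matching markets with scalar types.

The closest work is Bergemann et al. (2026), who prove $1/2$ for multi-dimensional two-sided markets with independent types. They read the dual flows of Cai, Devanur and Weinberg (2016) as Markov chains and stop these chains with antithetic clocks. We borrow both ideas. Their passage to large markets compares the stopped profile with an auxiliary profile drawn from the product prior, which needs independence. We replace that step with a different construction, and Theorem 3 shows that the resulting loss is unavoidable.

Suitably correlated priors allow full efficiency (Crémer and McLean 1988; Kosenok and Severinov 2008). This can fail when beliefs do not determine preferences (Neeman 2004). Dobzinski and Shaulker (2024) study correlated bilateral trade under ex-post participation and ex-post budget balance. Those requirements are stronger than ours, and our positive results do not apply to their model.

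Among prior-free mechanisms, the random proposer obtains half of the second best in bilateral trade with independent values (see Hartline 2026). It also obtains $1/e$ of the first best (Bei, Wu and Zhou 2026). Guarantees over all information structures and equilibria are studied by Brooks and Du (2020; 2024), who prove minimax theorems for auctions and other applications. Our pointwise certificate (2) is a version of their strategic virtual objective, and censored geometric signals also come from their work. Theorem 4 treats participants who know their own values, and it enforces several expected-value goals at once. The latter is what a budget constraint with an unknown multiplier requires.

## 3 Game Settings

A *market* has a set $N$ of $n\ge2$ participants, a set $\mathcal E$ of $d$ projects, and a family $\mathcal F$ of feasible sets of projects. Let $Y\subseteq[0,1]^{\mathcal E}$ be the convex hull of the indicator vectors of $\mathcal F$. The *net valuation* $v_{ie}$ is participant $i$'s benefit from project $e$ minus its cost. It may have either sign, so a participant may both produce and consume.

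**Assumption 1 (Additive private values).** Participant $i$ knows $v_i\in[-1,1]^{\mathcal E}$. Its utility from allocation $y\in Y$ and payment $p_i$ to the coordinator is $v_i\cdot y-p_i$.

**Assumption 2 (Teams).** Each project $e$ has a team $N_e$ of $k$ participants, where $2\le k\le n$, and $v_{ie}=0$ for $i\notin N_e$.

**Assumption 3 (Free cancellation).** $\mathcal F$ contains all singletons and is closed under taking subsets.

**Assumption 4 (Common prior).** Each participant observes a type $t_i$ that determines $v_i$. The types have a joint distribution known to the participants.

These assumptions hold throughout. Smaller teams can be padded with indifferent participants. A project might be the delivery of a given dataset for a given model, with $\mathcal F$ listing compatible deliveries. A private capacity limit enters only as a high finite cost.

A prior is *finite* if each participant has finitely many types, all of positive probability. A direct mechanism specifies $y(t)\in Y$ and $p_i(t)\in\mathbb R$ for all report profiles. It is *admissible* if, for every type, truthful reporting maximizes interim expected utility and gives at least zero. Put
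$$W(v)=\max_{y\in Y}\sum_i v_i\cdot y,\qquad \mathrm{FB}=\mathbb E\,W(v),$$
$$S=\mathbb E\sum_i v_i\cdot y,\qquad \mathrm{Rev}=\mathbb E\sum_i p_i .$$
The *second best* $\mathrm{SB}$ is the largest $S$ among admissible mechanisms with $\mathrm{Rev}\ge0$.

A market is *two-sided* if the participants divide into consumers ($v_i\ge0$) and producers ($v_i\le0$), and every team consists of one of each. The independent case is settled.

**Theorem 1 (Bergemann et al. 2026; Liu et al. 2026).** *In a two-sided market with a finite independent prior, $\mathrm{SB}\ge\mathrm{FB}/2$. No larger constant holds, even with two participants and one project.*

We use Theorem 1 only for comparison and for the optimality of $1/2$ in Corollary 1.

## 4 The Prior-Free Auction

The auction is built from finitely many *goals* $b_a(v,y)$, indexed by labels $a\in\mathcal A$. Goal $a$ asks that
$$\mathbb E\,b_a(v,y)+\mathrm{Rev}\ge0. \tag{1}$$
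Each $b_a$ is affine in $y$. For some constant $H$ it satisfies $|b_a|\le H$ and
$$|b_a(v,y)-b_a(v',y)|\le H\sum_i\|v_i-v_i'\|,$$
where $\|\cdot\|$ is the Euclidean norm. Corollary 1 will use one goal for surplus and one for the budget.

### Step 1. The coordinator fixes a bidding language

It chooses a large integer $r$ and sets $C=r^2$ and $K=r^3$. It also chooses a fine finite net of each participant's valuations. A *letter* of participant $i$ is a pair $(v_i,a)$ consisting of a net point and a label. A bid $m_i$ is a word of at most $K$ letters. The empty word means opting out. Write $m_i\oplus x$ for $m_i$ with the letter $x$ appended, with $m_i\oplus x=m_i$ if $m_i$ already has length $K$.

### Step 2. The coordinator computes and announces the rules

The rules are $y(m)\in Y$ and $p_i(m)\in\mathbb R$. If $m_i$ is empty, we require $y(m)=0$ and $p_i(m)=0$. Let $U_i(v_i;m)=v_i\cdot y(m)-p_i(m)$, and define
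$$
\begin{aligned}
\Phi(m,v,a)={}&b_a(v,y(m))+\sum_i p_i(m)\\
&+C\sum_i\big[U_i(v_i;m_i\oplus(v_i,a),m_{-i})-U_i(v_i;m)\big].
\end{aligned}\tag{2}
$$
Given a tolerance $\varepsilon$, the coordinator picks any rules such that
$$\Phi(m,v,a)\ge-\varepsilon/2\quad\text{for all }m,\text{ all }a\text{ and all }v\text{ in the net}. \tag{3}$$
This is a finite linear system in which no prior appears. We prove below that it is solvable.

### Step 3. Participants bid

Each participant submits one sealed word. We make no assumption about which equilibrium is played.

### Step 4. Projects are carried out and transfers are made

The coordinator draws a feasible set with marginals $y(m)$ and collects $p_i(m)$ from each participant.

## 5 Theoretical Analyses

The analysis has three parts.

1. Propositions 1 and 2 lead to the guarantee for a known, arbitrary prior (Theorem 2).
2. Lemma 1 bounds revenue under a special class of priors. We use it to show that the quarter is tight (Theorem 3).
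3. The same class of priors appears in the dual of (3). This yields the prior-free guarantee (Theorem 4 and Corollary 1).

### 5.1 A guarantee for every prior

Fix a finite prior. A matrix indexed by the types of $i$ acts on functions of the type profile through coordinate $i$. Matrices of different participants commute.

**Proposition 1 (Dual chains).** *There are $\alpha\in[0,1)$, matrices $Q_i$, and nonnegative matrices $P_i(u)$, $u\in(0,1]$, with row sums at most one, such that*
$$\mathrm{SB}\ge\sum_i\mathbb E\big[v_i\cdot(I-Q_i)y\big]\quad\text{for every allocation rule }y, \tag{4}$$
$$\mathbb E[P_i(u)g]=u^\alpha\,\mathbb E[g]\quad\text{for every function }g\text{ of the profile}, \tag{5}$$
$$(I-Q_i)\int_0^1u^{-\alpha}P_i(u)\,du=\frac{I}{1-\alpha}. \tag{6}$$

*Proof.* $\mathrm{SB}$ is the value of a feasible, bounded linear program. Weight each interim constraint by the probability of its type, and take optimal multipliers. Let $\lambda\ge0$ be the multiplier of the budget constraint. For $t_i'\ne t_i$, let $Q_i(t_i,t_i')\ge0$ be the multiplier against type $t_i$ reporting $t_i'$. Choose the diagonal so that row $t_i$ sums to minus the multiplier of its participation constraint. Strong duality gives
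$$\mathrm{SB}=\sup_{y,p}\sum_i\mathbb E\big[v_i\cdot(I-Q_i)y+\lambda p_i+Q_ip_i\big].$$
Taking $p=0$ gives (4). Payments are unrestricted and the supremum is finite, so $\mathbb E[Q_ig]=-\lambda\mathbb E[g]$ for every $g$.

Set $\alpha=\lambda/(1+\lambda)$ and $P_i(u)=e^{sQ_i}$, where $u=e^{-(1+\lambda)s}$. These matrices are substochastic, because $Q_i$ generates a Markov chain with killing. Now $\mathbb E[e^{sQ_i}g]=e^{-\lambda s}\mathbb E[g]$, which is (5). The integral in (6) equals
$$(1+\lambda)\int_0^\infty e^{-s}e^{sQ_i}ds=(1+\lambda)(I-Q_i)^{-1}.\qquad\square$$

We will construct $y$ by running these chains and optimizing over the participants who survive. Identity (6) can be applied only if each participant faces the same distribution of competitors whatever its own clock shows. The next definition arranges this.

A *clock scheme* consists of constants $\theta,\beta>0$ and a random pair $(\nu,\chi)$. Here $\nu$ is a finitely supported distribution on $(0,1]$, and $\chi:(0,1]^k\to[0,1]$ is symmetric. We require two properties.

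- (a) Almost surely, $\theta\sum_u\nu(u)u^{-\alpha}\le1$.
- (b) If $u_1,\dots,u_k$ are drawn independently from $\nu$, then $\mathbb E[\chi(u_1,\dots,u_k)\,g(u_1)]=\beta\int_0^1g$ for every integrable $g$. The expectation includes the draw of $(\nu,\chi)$.

**Proposition 2 (Clock schemes).** *Every clock scheme gives $\mathrm{SB}\ge\dfrac{\theta^k\beta}{1-\alpha}\,\mathrm{FB}$.*

*Proof.* For $R\subseteq N$, let $x^R(t_R)$ be the indicator vector of a surplus-maximizing feasible set among the projects whose teams lie in $R$. Define $y(t)$ as the mean outcome of the following procedure.

Draw $(\nu,\chi)$. Independently for each participant $j$, select clock $u$ with probability $\theta\nu(u)u^{-\alpha}$, and then move its type according to $P_j(u)$. The participant is absent if no clock is selected or its chain is killed. Let $R$ be the set of those present, and compute $x^R$ at their new types. Keep each selected project with probability $\chi$, evaluated at its team's clocks. The outcome is feasible by Assumption 3.

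Put $G_j=\theta\sum_u\nu(u)u^{-\alpha}P_j(u)$. Given $(\nu,\chi)$, project $e$ is carried out with probability
$$\sum_{R\supseteq N_e}\ \sum_{(u_j)_{j\in N_e}}\chi(u)\prod_{j\in N_e}\theta\nu(u_j)u_j^{-\alpha}P_j(u_j)\prod_{j\in R\setminus N_e}G_j\prod_{j\notin R}(I-G_j)\;x^R_e .$$
The last product gives the probabilities of absence because $x^R$ does not depend on $t_j$ for $j\notin R$.

Fix $i\in N_e$, apply $v_{ie}(I-Q_i)$, and take expectations. Since $v_{ie}$ depends only on $t_i$, every matrix with $j\ne i$ can be moved to the front. By (5), $u_j^{-\alpha}P_j(u_j)$ then contributes the factor $1$, $G_j$ contributes $\theta$, and $I-G_j$ contributes $1-\theta$. These factors do not depend on $\nu$. Property (b) and identity (6) now give
$$\mathbb E[v_{ie}(I-Q_i)y_e]=\frac{\beta}{1-\alpha}\sum_R\theta^{|R|}(1-\theta)^{n-|R|}\,\mathbb E[v_{ie}x_e^R].$$

Sum over $i$ and $e$. The right side becomes $\beta/(1-\alpha)$ times the expected optimal surplus of a random submarket that retains each participant independently with probability $\theta$. Each project of a first-best set lies in that submarket with probability $\theta^k$, and the retained projects form a feasible set. So this surplus is at least $\theta^k\mathrm{FB}$, and (4) finishes the proof. $\square$

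**Theorem 2 (Arbitrary correlation).** *Under Assumptions 1–4, every finite prior satisfies $\mathrm{SB}\ge c\,\mathrm{FB}$, with $c=1/4$ for $k=2$ and $c=15^{-k}$ for $k\ge3$. If $n=2$, one may take $c=1/2$.*

*Proof.* **Case $k=2$.** Draw $z\in(0,1)$ with density $\beta(1+z^{-\alpha})(1+z)^{-2}$, where $\beta$ is the normalizing constant. Use two clocks,
$$u^-=\frac z{1+z},\qquad u^+=\frac1{1+z},$$
$$\nu(u^-)=\frac{z^\alpha}{1+z^\alpha},\qquad \nu(u^+)=\frac1{1+z^\alpha}.$$
Let $\chi=z^{2\alpha}$ if both clocks equal $u^+$, and $\chi=1$ otherwise. Then
$$\sum_u\nu(u)u^{-\alpha}=\frac{2(1+z)^\alpha}{1+z^\alpha}\le2,$$
so (a) holds with $\theta=1/2$.

Given $z$, the $\chi$-weighted probability of $u_1=u^-$ is $z^\alpha/(1+z^\alpha)$. That of $u_1=u^+$ is $(z^\alpha+z^{2\alpha})/(1+z^\alpha)^2$, the same number. Multiplying by the density of $z$ gives $\beta(1+z)^{-2}dz=\beta|du^\pm|$. As $u^-$ sweeps $(0,\frac12)$ and $u^+$ sweeps $(\frac12,1)$, property (b) holds. Finally, since $z^{-\alpha}\ge1$,
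$$
\begin{aligned}
\frac1\beta&=\frac12+\int_0^1z^{-\alpha}dz-\int_0^1z^{-\alpha}\Big(1-\frac1{(1+z)^2}\Big)dz\\
&\le\frac12+\frac1{1-\alpha}-\frac12 .
\end{aligned}
$$
Thus $\beta\ge1-\alpha$, and Proposition 2 gives $c=1/4$.

**Case $k\ge3$.** For $z\in(0,1)$, use the $k$ clocks $(j+z)/k$, $j=0,\dots,k-1$, with $\nu(u)=u^\alpha/\Sigma$. The normalizing sum satisfies $(k-1)/2\le\Sigma\le k$, so (a) holds with $\theta=(k-1)/(2k)$. Let $\chi$ indicate that all $k$ clocks differ. This event has probability
$$\psi(z)=\frac{k!}{\Sigma^k}\prod_{j=0}^{k-1}\Big(\frac{j+z}k\Big)^{\alpha}\ge z^\alpha\,\frac{k!\,(k-1)!}{k^{2k}},$$
and given the event, $u_1$ is uniform over the clocks. Drawing $z$ with density $\beta/\psi(z)$ therefore gives (b), with $\beta\ge(1-\alpha)k!(k-1)!/k^{2k}$. Stirling's bound and $(1-1/k)^k\ge1/4$ give
$$\frac{\theta^k\beta}{1-\alpha}\ge\frac\pi2(2e^2)^{-k}\ge15^{-k}.$$

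**Case $n=2$.** Here the antithetic clocks of Bergemann et al. (2026) apply directly. Take
$$y=\frac1B\int_0^1\frac{P_1(u)P_2(1-u)\,x^N}{(u(1-u))^{\alpha}}\,du,\qquad B=\int_0^1\frac{du}{(u(1-u))^{\alpha}}.$$
Then $y\in Y$, and (4)–(6) give $\mathrm{SB}\ge\mathrm{FB}/((1-\alpha)B)$. Since $(\frac1u+\frac1{1-u})^\alpha\le u^{-\alpha}+(1-u)^{-\alpha}$, we have $(1-\alpha)B\le2$. $\square$

### 5.2 The quarter is tight

**Theorem 3 (Tightness).** *For every $\varepsilon>0$ there are a two-sided market with a single consumer and a finite prior such that $\mathrm{FB}>0$ and $\mathrm{SB}\le(\frac14+\varepsilon)\mathrm{FB}$.*

We first introduce a class of priors. Fix $q\in(0,1)$ and an integer $D$. Let $Z_i(0),\dots,Z_i(D)$, for $i\in N$, be finitely valued random variables with any joint law. Independently of them, draw independent *levels* $\kappa_i\in\{0,\dots,D\}$ with $\Pr[\kappa_i\ge\tau]=q^\tau$. In the resulting *ladder prior*, the type of $i$ is the prefix $(Z_i(0),\dots,Z_i(\kappa_i))$.

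Let $V_i(\tau)$ be the valuation attached to the prefix at level $\tau$. Let $y_{i,\tau}$ be the allocation when $i$ reports that prefix and the others are truthful, and put $y_{i,-1}=0$.

**Lemma 1.** *Under a ladder prior, every admissible mechanism satisfies*
$$\mathbb E\,p_i\le\sum_{\tau=0}^Dq^\tau\,\mathbb E\big[V_i(\tau)\cdot(y_{i,\tau}-y_{i,\tau-1})\big].$$

*Proof.* Let $\bar p(\tau)=\mathbb E[p_i\mid\kappa_i=\tau]$ and $\bar p(-1)=0$. A type at level $\tau\ge1$ does not gain by dropping its last entry, and a type at level $0$ has nonnegative utility. Since $\kappa_i$ is independent of $Z$ and $\kappa_{-i}$, averaging these constraints gives
$$\bar p(\tau)-\bar p(\tau-1)\le\mathbb E[V_i(\tau)\cdot(y_{i,\tau}-y_{i,\tau-1})].$$
Multiply by $q^\tau=\Pr[\kappa_i\ge\tau]$ and sum. $\square$

The construction uses many mutually exclusive production plans. Whenever a plan would be especially valuable to the coordinator, a far more likely plan looks identical at the levels reached so far. That look-alike gives the consumer an information rent that cancels the advantage.

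*Proof of Theorem 3.* We allow arbitrary real valuations. At the end we add a large constant to the consumer's valuation of each project, subtract it from the producer's, and rescale. This produces a two-sided market. It preserves $\mathrm{SB}/\mathrm{FB}$, because payments absorb the shift.

**Parameters.** Fix a large integer $M$. All $O(\cdot)$ terms have absolute constants. Set
$$D=M^2,\qquad q=M^{-2},\qquad \Delta=\frac3M,\qquad \Lambda=\frac M{1-q}.$$
There is a consumer $0$ and there are producers $1,\dots,n$. Let $\omega(\tau)=q^{-\tau}/(n(D+2))$, and define the *size* of $\rho\in\{0,\dots,D\}^n$ by $|\rho|=\sum_i\omega(\rho_i)$.

Write $\kappa$ for the vector of producers' levels. Then $|\kappa|$ is an average of $n$ i.i.d. bounded variables with mean $D/(D+2)<1$. Choose $n$ so large that $\mathbb E\big[|\kappa|\,\mathbf 1_{|\kappa|>1}\big]\le1/M$.

**Scenarios.** Let $\Gamma_L=4-L\Delta$, so that $\Gamma_M=1$. A *scenario of rank* $L\in\{1,\dots,M\}$ is a chain $\rho^1\le\dots\le\rho^L$ in $\{0,\dots,D\}^n$ with
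$$|\rho^L|\le1\qquad\text{and, if }L\ge2,\qquad|\rho^{L-1}|\le1-1/\Gamma_{L-1}.$$
It determines the numbers
$$\gamma_i(\tau)=4-\Delta\,\#\{j:\rho_i^j<\tau\},\qquad h_i=\Delta\sum_{j=1}^L\omega(\rho_i^j)+\frac4M\,\omega(\rho_i^L).$$
We have $(L-1)\Delta=4-\Gamma_{L-1}$. Also $(4-\Gamma)(1-1/\Gamma)=5-\Gamma-4/\Gamma\le1$ for all $\Gamma>0$. Hence
$$\sum_ih_i\le1+7/M. \tag{7}$$

**The market.** For each *grade* $g\in\{0,\dots,D-1\}$ there are many *plans*. A plan consists of $n$ projects, the $i$th with team $\{0,i\}$. A set of projects is feasible if it lies within one plan.

Each plan independently receives a scenario, with probability proportional to $\eta^{-\text{rank}}$. Choose $\eta>0$ so that $\eta$ times the number of scenarios is at most $1/M$. Then take enough plans that, with probability at least $1-1/M$, every scenario occurs in every grade.

For the $i$th project of a plan of grade $g$, the valuations at level $\tau$ are
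$$\text{producer }i:\ \ q^{-g}\gamma_i(\tau)\omega(\tau),\qquad\text{consumer}:\ \begin{cases}-B&\tau<g,\\0&\tau=g,\\q^{-\tau}h_i&\tau>g,\end{cases}$$
where $B=(4+4\Lambda)q^{-2D}$. We use the ladder prior in which $Z_i(\tau)=V_i(\tau)$ is the whole vector of these valuations.

**The first best.** Suppose that $\kappa_0=g<D$ and $|\kappa|\le1$. A plan of grade $g$ with the rank-one scenario $\rho^1=\kappa$ has surplus $4q^{-g}|\kappa|$. Since $\Pr[\kappa_0=g]=(1-q)q^g$,
$$\mathrm{FB}\ge4D\,(1-O(1/M)). \tag{8}$$

**Virtual valuations.** With $V_i(D+1)=0$, define
$$\varphi_i(\tau)=V_i(\tau)+M\,\frac{q^\tau V_i(\tau)-q^{\tau+1}V_i(\tau+1)}{\Pr[\kappa_i=\tau]}.$$
For an admissible mechanism with $\mathrm{Rev}\ge0$, Lemma 1 and summation by parts give
$$S\le S+M\,\mathrm{Rev}\le\mathbb E\sum_{i=0}^n\varphi_i(\kappa_i)\cdot y.$$
The *virtual gain* of a project is the sum of its two members' virtual valuations. The *score* of a plan is $q^{\kappa_0}$ times the sum of the positive parts of its projects' virtual gains. Since $y$ depends only on the type profile $t$,
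$$\mathrm{SB}\le\mathbb E\Big[q^{-\kappa_0}\max_{\text{plans}}\mathbb E[\text{score}\mid t]\Big]. \tag{9}$$

Consider the $i$th project of a plan of grade $g$. For $\tau<D$, the producer's virtual valuation is
$$q^{-g}\omega(\tau)\big(\gamma_i(\tau)+\Lambda\Delta\,\#\{j:\rho_i^j=\tau\}\big).$$
For $\tau=D$ it is $q^{-g}\omega(D)(1+M)\gamma_i(D)$. Both are at most $q^{-g}\omega(\tau)(4+4\Lambda)$. We distinguish three cases by the consumer's level.

*(i) $\kappa_0<g$.* The consumer's virtual valuation is at most $-B$, so the score is zero.

*(ii) $\kappa_0>g$.* The consumer's virtual valuation is $q^{-\kappa_0}h_i$, multiplied by $1+M$ if $\kappa_0=D$. By (7),
$$\text{score}\le(1+M\mathbf 1_{\kappa_0=D})(1+7/M)+q(4+4\Lambda)|\kappa|.$$

*(iii) $\kappa_0=g$.* The consumer's virtual valuation is $-\Lambda q^{-g}h_i$. So $q^g$ times the virtual gain is at most
$$\gamma_i(\kappa_i)\omega(\kappa_i)-4\omega(\rho_i^L)+4M\omega(D)\mathbf 1_{\kappa_i=D}.$$
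The first two terms have a nonpositive sum if $\kappa_i\le\rho_i^L$. Otherwise $\gamma_i(\kappa_i)=\Gamma_L$. Writing $\wedge$ for the coordinatewise minimum, we obtain
$$\text{score}\le\Gamma_L\big(|\kappa|-|\kappa\wedge\rho^L|\big)+X, \tag{10}$$
where $X=4M\omega(D)\,\#\{i\ge1:\kappa_i=D\}$. Note that $\mathbb E X\le4/M$.

**Look-alikes.** In case (iii), the types reveal about this plan's scenario exactly the numbers $\gamma_i(\tau)$ with $\tau\le\kappa_i$. Indeed, the consumer's entries for the plan are constants, and the other plans are independent. Call a scenario *consistent* if it produces these numbers. Given $t$, the true scenario has the largest rank among consistent scenarios with probability at least $1-1/M$, by the choice of $\eta$.

Suppose $|\kappa|\le1$. We claim that every consistent scenario of largest rank satisfies
$$\Gamma_L\big(|\kappa|-|\kappa\wedge\rho^L|\big)\le1.$$
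If not, then $L<M$ and $|\kappa\wedge\rho^L|<1-1/\Gamma_L$. Hence
$$\kappa\wedge\rho^1\le\dots\le\kappa\wedge\rho^L\le\kappa$$
is a scenario of rank $L+1$. For $\tau\le\kappa_i$, we have $\min(\kappa_i,\rho_i^j)<\tau$ exactly when $\rho_i^j<\tau$, and we never have $\kappa_i<\tau$. So the new scenario is consistent, which is a contradiction.

By (10), every plan in case (iii) therefore satisfies
$$\mathbb E[\text{score}\mid t]\le1+4/M+4|\kappa|\mathbf 1_{|\kappa|>1}+X.$$

**Conclusion.** The final bounds in the three cases depend only on the levels, so they also bound the maximum over plans. Conditional on $\kappa_0=\tau$, the maximum in (9) has expectation at most $1+O(1/M)$ for $\tau<D$, and $O(M)$ for $\tau=D$. Since $q^{-\tau}\Pr[\kappa_0=\tau]\le1$,
$$\mathrm{SB}\le D(1+O(1/M))+O(M)=D(1+O(1/M)).$$
Compare with (8) and let $M$ grow. $\square$

The first best and the bound (9) are continuous in the valuations. After a small perturbation, distinct types have distinct valuations. Theorem 3 therefore also holds when a type is simply a valuation vector.

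### 5.3 Removing the prior

**Theorem 4 (Simultaneous goals without a prior).** *Fix a market and finitely many goals as in Section 4. Suppose that for every finite prior, some admissible mechanism satisfies (1) for all labels. Then for every $\varepsilon>0$ one can choose $r$ and the net so that (3) is solvable and the resulting auction satisfies*
$$\mathbb E\,b_a(v,y)+\mathrm{Rev}\ge-\varepsilon\qquad\text{for all }a\in\mathcal A$$
*in every Bayes–Nash equilibrium under every common prior.*

Two lemmas describe the dual of (3). Call a distribution $\mu$ on triples $(m,v,a)$ *balanced* if $\mathbb E_\mu\Phi$ does not depend on the payment rule. Put $q=C/(C+1)$, $w(l)=(1-q)q^l$ for $l<K$, and $w(K)=q^K$. For words $Z=(Z_i)$ and lengths $\ell=(\ell_i)$, let $Z^\ell$ be the profile of prefixes.

**Lemma 2.** *Let $\mu$ be balanced. There are random words $Z_i$ of length $K$, and i.i.d. lengths $\kappa_i\sim w$ independent of $Z$, with two properties.*

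1. *Under $\mu$, the profile $m$ has the law of $Z^\kappa$.*
2. *If $m$ has lengths $\ell$ with $\ell_i<K$, then the law of $(v_i,a)$ given $m$ equals the law of letter $\ell_i+1$ of $Z_i$ given $Z^\ell=m$.*

*Proof.* Let $m_i$ be nonempty with last letter $x$, and let $m'$ be $m$ with that letter deleted. The coefficient of $p_i(m)$ in $\mathbb E_\mu\Phi$ vanishes, so
$$(1+C\mathbf 1_{\ell_i<K})\,\mu(m)=C\,\mu\big(m',\,(v_i,a)=x\big).$$
Also $(1+C\mathbf 1_{l<K})w(l)=Cw(l-1)=q^l$ for $1\le l\le K$. Hence $f(m)=\mu(m)/\prod_jw(\ell_j)$ satisfies
$$f(m)=f(m')\,\mu\big((v_i,a)=x\mid m'\big).$$
Sum over $x$. This shows that the restrictions of $f$ to the various length vectors are all marginals of its restriction to full-length profiles. They have a common total mass, which is one because $\mu$ and $w$ are probability distributions. Let $Z$ have the full-length law. Both properties follow. $\square$

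Write letter $l$ of $Z_i$ as $(V_i^l,A_i^l)$, and identify labels with unit vectors in $\mathbb R^{\mathcal A}$. For $\ell\in\{0,\dots,K-1\}^n$, let $\pi_\ell$ be the conditional law of $a$ under $\mu$ given $m=Z^\ell$. By Lemma 2,
$$\pi_\ell=\mathbb E[A_i^{\ell_i+1}\mid Z^\ell]\qquad\text{for every }i. \tag{11}$$
Thus $\pi_\ell$ gives the weights that the dual places on the goals, and these weights may vary with the bids. The next lemma shows that they are nearly determined by the first few letters. The reason is that one vector forecasts the next label of two different participants.

**Lemma 3.** *Let $\hat\pi=\frac1r\sum_{l=1}^rA_1^l$, and let $\mathcal G$ be the event that $r<\kappa_i<K-r$ for all $i$. Then $\mathbb E\big[\|\pi_\kappa-\hat\pi\|\mathbf 1_{\mathcal G}\big]\le5/\sqrt r$.*

*Proof.* Let $F_i(s)=\frac1r\sum_{l=1}^rA_i^{s+l}$, and let $\mathbf e_i$ be the $i$th unit vector. By (11), the errors $A_i^{\ell_i+l+1}-\pi_{\ell+l\mathbf e_i}$ are martingale differences in $l$, with second moments at most one. For $\ell_i+r\le K$ this gives
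$$\mathbb E\Big\|F_i(\ell_i)-\frac1r\sum_{l=0}^{r-1}\pi_{\ell+l\mathbf e_i}\Big\|^2\le\frac1r. \tag{12}$$
For a sequence of random vectors $(X_s)$, define the norm $\|X\|_*$ by $\|X\|_*^2=\sum_{s<K-r}w(s)\,\mathbb E\|X_s\|^2$.

Fix all coordinates of $\ell$ except the second, and let $\Pi_s$ be $\pi_\ell$ at $\ell_2=s$. By (11) with $i=1$, the sequence $(\Pi_s)$ is a martingale. So $\xi_s=\mathbb E\|\Pi_s\|^2$ is nondecreasing and lies in $[0,1]$. Since $w(s)\le1/C$ for $s<K$,
$$\Big\|\Pi_s-\frac1r\sum_{l=0}^{r-1}\Pi_{s+l}\Big\|_*^2\le\frac1C\sum_{s<K-r}(\xi_{s+r}-\xi_s)\le\frac rC=\frac1r.$$
Together with (12) for $i=2$, this gives $\|\Pi-F_2\|_*\le2/\sqrt r$.

The sequence $F_2$ does not depend on the fixed coordinates. Hence $\Pi$ is within $4/\sqrt r$ of the average of the $r$ sequences obtained by setting $\ell_1=0,\dots,r-1$. By (12) for $i=1$, that average is within $1/\sqrt r$ of $F_1(0)=\hat\pi$. So $\|\Pi-\hat\pi\|_*\le5/\sqrt r$. Average over the fixed coordinates and apply the Cauchy–Schwarz inequality. $\square$

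*Proof of Theorem 4.* We first show that (3) is solvable for large $r$, uniformly in the net. By linear programming duality, it suffices to find for each balanced $\mu$ an allocation rule with $\mathbb E_\mu\Phi\ge-\varepsilon/2$.

Let $y_{i,l}$ be the allocation when $i$ bids the first $l$ letters of $Z_i$ and each $j\ne i$ bids the first $\kappa_j$ letters of $Z_j$. Lemma 2 gives
$$\mathbb E_\mu\Phi=\mathbb E_\mu b_a(v,y(m))+\sum_iI_i,\qquad I_i=\sum_{l=1}^Kq^l\,\mathbb E\big[V_i^l\cdot(y_{i,l}-y_{i,l-1})\big].$$
Let $\bar v_i$ be the valuation in the last letter of $m_i$. Put
$$J_i=\sum_{l=1}^{K-1}w(l)\,\mathbb E\|V_i^{l+1}-V_i^l\|^2,\qquad J=\frac{8d(H+n+1)}C.$$
Take $r$ large enough that $q^{n-1}\ge1/2$.

**Case 1: $J_i\ge J$ for some $i$.** When all bids are nonempty, set $y_e(m)=(1+\bar v_{ie})/(2d)$. This lies in $Y$ by Assumption 3. For $j\ne i$, only the first term of $I_j$ is nonzero, so $I_j\ge-1$. For $i$, use
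$$2V^l\cdot(V^l-V^{l-1})=\|V^l-V^{l-1}\|^2+\|V^l\|^2-\|V^{l-1}\|^2.$$
Summation by parts gives $\sum_{l\ge2}q^l(\|V^l\|^2-\|V^{l-1}\|^2)\ge-d$. Thus $I_i\ge-1+q^{n-1}(CJ_i-d)/(4d)$, and
$$\mathbb E_\mu\Phi\ge\frac{CJ_i}{8d}-H-n-1\ge0.$$

**Case 2: $J_i<J$ for all $i$.** Let $\mathcal B$ be the event that all lengths exceed $r$. Condition on $\mathcal B$ and on the profile $z$ of everyone's first $r$ letters. The remaining letters form a ladder prior with levels $\kappa_i-r-1$ and valuations $\bar v_i$. By hypothesis, some admissible mechanism meets all goals under this prior. Since $z$ determines $\hat\pi$, it also meets the mixed goal $b_{\hat\pi}=\sum_a\hat\pi_ab_a$.

On $\mathcal B$, let $y(m)$ read $z$ from $m$ and apply that mechanism's allocation rule. Set $y=0$ elsewhere and wherever this is undefined. Then $I_i$ equals $\Pr[\mathcal B]=q^{n(r+1)}$ times the right side of Lemma 1, averaged over $z$. Consequently
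$$\mathbb E_\mu\Phi\ge\mathbb E_\mu\big[b_a(v,y(m))-\mathbf 1_{\mathcal B}\,b_{\hat\pi}(\bar v,y(m))\big].$$

On $\mathcal G$, replacing $v$ by $\bar v$ costs at most $Hn\sqrt J$ in expectation, by Lemma 2. Conditioning on $m$ then replaces $b_a$ by $b_{\pi_\kappa}$, which Lemma 3 compares with $b_{\hat\pi}$. Therefore
$$\mathbb E_\mu\Phi\ge-H\Big(n\sqrt J+5\sqrt{|\mathcal A|/r}+2\Pr[\mathcal G^c]\Big).$$
Here $\Pr[\mathcal G^c]\le n\big((r+1)/C+q^{K-r}\big)$. The error tends to zero as $r\to\infty$ and does not involve the net. So (3) is solvable for some $r$ and every net.

**From (3) to equilibria.** Fix this $r$, and choose a net of mesh $\zeta$ with $n(H+C\sqrt d)\zeta\le\varepsilon/2$. Fix a label $a$. Participant $i$ can deviate by appending to its bid the letter $(v_i',a)$, where $v_i'$ is the net point nearest to its valuation. By (3) and the choice of $\zeta$, at every $v$ and $m$,
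$$b_a(v,y(m))+\sum_ip_i(m)+C\sum_i(\text{gain of }i\text{ from this deviation})\ge-\varepsilon. \tag{13}$$
In equilibrium each expected gain is nonpositive. Taking expectations proves the theorem. $\square$

**Corollary 1 (Prior-free self-financing).** *Fix a market satisfying Assumptions 1–3, let $c$ be as in Theorem 2, and let $\varepsilon\in(0,1]$. There is a finite auction with an opt-out bid such that, in every Bayes–Nash equilibrium under every common prior,*
$$S\ge c\,\mathrm{FB}-\varepsilon,\qquad\mathrm{Rev}\ge-\varepsilon,\qquad\text{and}\qquad\mathrm{Rev}\ge0\ \text{ if }\ \mathrm{FB}\ge\varepsilon.$$
*The constant $1/4$ is the best possible over markets with $k=2$. The constant $1/2$ is the best possible over markets with $n=2$.*

*Proof.* Consider the following posted-price mechanism. Pick a project uniformly, and draw independent prices for its members uniformly from $[-k,1]$. Carry it out and charge these prices if their sum is nonnegative and no price exceeds its member's valuation. This mechanism is admissible under every prior and has nonnegative surplus. Integrating over a simplex shows that its revenue at $v$ is
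$$\Psi(v)=\frac1{d\,(k+1)^k(k+1)!}\sum_e\Big(\max\Big\{0,\sum_iv_{ie}\Big\}\Big)^{k+1}.$$
By Jensen's inequality, $\mathbb E\Psi\ge c'\,\mathrm{FB}^{k+1}$ for some $c'\in(0,1]$ that depends only on $d$ and $k$.

Put $\delta=\varepsilon/(2kd+1)$, and use the goals
$$b_0=-\delta\Psi(v),\qquad b_1=\frac1\delta\Big(\sum_iv_i\cdot y-(1-\delta)\,c\,W(v)\Big).$$
Under a known finite prior, run posted prices with probability $\delta$ and a second-best mechanism otherwise. By Theorem 2, this meets both goals. Theorem 4 with tolerance $\varepsilon'=\delta c'\varepsilon^{k+1}$ gives an auction with
$$\mathrm{Rev}\ge\delta c'\,\mathrm{FB}^{k+1}-\varepsilon',\qquad S\ge(1-\delta)\,c\,\mathrm{FB}-\delta(\mathrm{Rev}+\varepsilon').$$
Because participants can opt out, $\mathrm{Rev}\le S\le\mathrm{FB}\le kd$. The three claims follow.

For optimality, take a finite prior from Theorem 3 or Theorem 1. A finite auction has an equilibrium under this prior, and the equilibrium induces an admissible direct mechanism. Suppose the corollary held with a larger constant $\tilde c$. Taking $\varepsilon\le\mathrm{FB}$ and letting $\varepsilon\to0$ would give $\mathrm{SB}\ge\tilde c\,\mathrm{FB}$, contradicting those theorems. $\square$

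The allowance for a small deficit is necessary.

**Proposition 3 (No exact version).** *Consider one consumer, one producer and one project. Suppose that a finite auction lets each participant secure utility zero, and has $\mathrm{Rev}\ge0$ in every equilibrium under every finite prior. Then it has an equilibrium without production when the value is commonly known to be $1$ and the cost to be $0$.*

*Proof.* Give probability $1-2\eta$ to the valuations $(0,-1)$, and probability $\eta$ to each of $(1,-1)$ and $(0,0)$. Then $\mathrm{FB}=0$, so every type has utility zero in any equilibrium.

Let $\sigma_1$ and $\sigma_2$ be the equilibrium mixed bids of the low types, $v_1=0$ and $v_2=-1$. Each high type faces the other participant's low type with certainty. So no bid earns it positive utility against $\sigma_{-i}$.

Let $\eta\to0$ along a subsequence on which $\sigma$ converges. In the limit, the low types have utility zero at $\sigma$, and the high types still have no bid with positive utility. Let $\bar y$ be the probability of production at $\sigma$. A high type playing $\sigma_i$ earns exactly $\bar y$, so $\bar y=0$. Hence $\sigma$ is an equilibrium for the two high types. $\square$

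## 6 Computing the Auction and Learning to Bid

The rules come from the linear system (3), which needs neither data nor an estimated prior. For a fixed market, the proofs allow $r$ and the size of the net to be polynomial in $1/\varepsilon$. The number of bids is then exponential in a polynomial of $1/\varepsilon$, and payments may be large. Corollary 1 thus establishes what is achievable, rather than giving a practical procedure.

Participants do not need to compute an equilibrium either. Inequality (13) holds pointwise, and Corollary 1 uses only three deviations per participant: append a letter with label $0$, append a letter with label $1$, or opt out. Suppose the auction is repeated on an arbitrary sequence of valuations, and each participant has vanishing average regret against these three deviations. Averaging (13) over the rounds gives the surplus and revenue bounds of Corollary 1 for the time averages, up to vanishing errors.

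## 7 Conclusions and Future Work

For two-party projects with additive private valuations, interim participation and expected budget balance, the worst-case share of the first best over all finite priors is exactly one quarter. This is half the share guaranteed in independent two-sided markets. With bounded valuations, not knowing the prior and not controlling the equilibrium cost only an arbitrarily small additive error in surplus and budget.

Several questions remain open. We do not know the exact constant for teams of three or more. The example in Theorem 3 uses high-dimensional types, so the constant for correlated scalar types may be larger. It would also be valuable to find a compact auction with moderate payments that achieves Corollary 1.
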